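# Time Versus Space in Next Value Learning

Claude

*Autonomous unpublished manuscript*

### Conditional Lower Bounds for PSPACE Sets and Pattern Languages

**Abstract**

Kaufmann and Stephan characterized the classes of $\{0,1\}$-valued functions whose next values can be predicted with polynomial long term memory and polynomial working space: they are the classes uniformly in PSPACE. This paper asks whether polynomial time per prediction would do instead of polynomial working space. Unless PSPACE $\subseteq$ NP/poly, it fails badly: there is a single function in PSPACE on which the error frequency of every polynomial-time learner is infinitely often at least $1/2-o(1)$. Furthermore, if time and space have the same learning power, then every set in PSPACE has circuits of size $2^{O(n/\log n)}$. This bound is optimal for relativizing proofs, since relative to some oracle the two resources have the same learning power and PSPACE needs circuits of size $2^{\Omega(n/\log n)}$. Finally, the non-erasing pattern languages are not exactly learnable in polynomial time unless every set in NP has circuits of size $2^{n/2}\,\mathrm{poly}(n)$.

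## 1 Introduction

A next value learner (NV-learner) receives the values of a function $f$ in their natural order and has to announce each value before it arrives. It succeeds if it is wrong only finitely often. Barzdins and Freivalds [4] showed that the learnable classes are the subclasses of uniformly recursive families.

Kaufmann and Stephan [16] combined this model with the limited memory of Freivalds, Kinber and Smith [8]. For $\{0,1\}$-valued functions and polynomial working space they obtained three results.

- A class is learnable iff it is uniformly in PSPACE [16, Theorem 2.1].
- Each uniformly PSPACE-computable family is learnable with polynomially many errors [16, Theorem 3.2].
- The non-erasing pattern languages are learnable with linearly many errors [16, Example 3.3].

For periodic functions, automata and polynomials they achieved polynomial time per prediction. The present work investigates whether the three results above can be improved in the same way. If P = PSPACE they can, so every negative answer needs a hypothesis.

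The usual hardness arguments say little here. A learner reaches an argument of size $n$ only after about $2^n$ stages, and it may use these stages to work ahead. Kaufmann and Stephan used this to predict tally functions [16, Theorem 2.3], and the bottleneck machines of Cai and Furst [5] rest on a similar effect. Example 2.2 below shows that even complete problems can be predictable. Direct diagonalization fails, since the memory of the learner may exceed the space in which $f$ is to be computed. Pseudorandom functions [10] hide a key from the learner, whereas here the learner may be designed for the one function in question.

One can simulate a learner from its first stage on. This decides a predictable set in time $2^n\,\mathrm{poly}(n)$, but it gives no nontrivial circuit bound. The simulation also breaks down if the learner keeps making errors, because the learner must then be told the true values.

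Related questions have been studied elsewhere. Liberatore [19] compared sequential and direct access to succinctly represented sequences. Capelli and Strozecki [6] studied delay and space in enumeration. Kosoy [18] recently gave time- and memory-efficient predictors for repetitive sequences.

The results of this paper are as follows.

- If PSPACE $\not\subseteq$ NP/poly, then on some function in PSPACE every polynomial-time learner is infinitely often hardly better than a coin (Theorem 2.1). The hypothesis holds unless the polynomial hierarchy collapses [22].
- If time can replace space, then PSPACE has circuits of size $2^{O(n/\log n)}$ and algorithms running in time $O(2^{\varepsilon n})$ for every $\varepsilon>0$ (Theorem 3.2).
- Relative to an oracle, time can replace space and the exponent $n/\log n$ is attained (Theorem 3.3). So no relativizing proof separates the two kinds of learning assuming only P $\neq$ PSPACE, or only PSPACE $\not\subseteq$ P/poly.
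- An exact polynomial-time learner for the pattern languages gives every set in NP circuits of size $2^{n/2}\,\mathrm{poly}(n)$ (Theorem 4.1).

The model is that of [16]. Arguments are binary words, ordered by length and then lexicographically. The neighbours of $w$ in this order are $w^-$ and $w^+$. Sets are identified with their characteristic functions, and logarithms are binary.

In stage $w$ the learner receives $w$, $f(w^-)$ and its long term memory. It outputs a prediction for $f(w)$ and a new memory content. The old memory together with the bit $f(w^-)$ is called the *configuration at $w$*. With $n=|w|$, there are two variants.

- **Independent learning in polynomial time.** The time per stage and the long term memory are bounded by a polynomial in $n$. The number of errors on each function of the class is finite.
- **Exact learning in polynomial time.** Both resources are bounded by a polynomial in $m+n$, where $m$ is the size of the least index of $f$. The number of errors is bounded by a polynomial in $m$.

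A *polynomial-time learner* is a machine which keeps the two resource bounds, whatever errors it makes. By clocking, it keeps them on all inputs. On one fixed function $m$ is a constant, so the two variants coincide.

A set is *predictable* if some polynomial-time learner makes only finitely many errors on it. These errors can be corrected by a table, and the learner can then be fed its own predictions. So a predictable set $f$ has a *generator*: a polynomial-time algorithm which maps $w$ and the configuration at $w$ to $f(w)$ and the configuration at $w^+$. Running it from the start computes the configuration at $w$ in polynomial space.

## 2 Independent NV-Learning and Polynomial Time

A learner with polynomial working space can predict a given PSPACE function without any error, by computing it. The main result of this section is that a time bound can raise the error frequency from $0$ to about $1/2$.

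The point of the proof is that all work done ahead by the learner ends up in one short configuration, which a nondeterministic circuit can guess. This yields a statistical test to which known methods apply. These are the generator of Nisan and Wigderson [20] with the encoding of [3], its use against nondeterministic tests [17], and the counting argument of Feigenbaum and Fortnow [7], as also used by Shaltiel and Umans [21]. Allender et al. [1] used such generators similarly to reduce PSPACE to sets of incompressible strings.

Yao's XOR Lemma is needed in the form given by Impagliazzo's proof [14].

**XOR Lemma** *Let $g$ be a Boolean function on words of a fixed length and let $0<\delta<1$. Suppose that $C(x_1,\ldots,x_t)=g(x_1)\oplus\ldots\oplus g(x_t)$ on a fraction $1/2+\eta$ of all tuples, where $\eta\ge 2(1-\delta)^t$. Then $g$ agrees on a fraction at least $1-\delta$ of its inputs with the majority of $\mathrm{poly}(1/(\eta\delta))$ functions. Each of these is obtained from $C$ by fixing all arguments but one and possibly negating the output.*

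**Theorem 2.1** *Assume* PSPACE $\not\subseteq$ NP/poly. *Then there is a $\{0,1\}$-valued $f\in$* PSPACE *with the following property. For every polynomial-time learner $M$ and every positive polynomial $p$, there are infinitely many $n$ such that $M$ errs on at least a fraction $1/2-1/p(n)$ of the words of length up to $n$.*

**Proof** Let $L$ be PSPACE-complete, so that $L\notin$ NP/poly. The words of length $k$ in $L$ are coded into $f$ on the *$k$-th stretch*, which consists of the lengths $n$ with $k^{13}\le n<(k+1)^{13}$. Throughout, $k$ is sufficiently large; on the first few stretches $f$ is $0$.

*The function.* Let $r$ be the least power of two with $2^r\ge k+2$, and let $\mathbb F$ be the field with $2^r$ elements. The polynomial

$$P(u)=\sum_{x\in L\cap\{0,1\}^k}\ \prod_{i=1}^k(u_i+x_i+1)$$

on $\mathbb F^k$ has degree at most $k$ and agrees with $L$ on $\{0,1\}^k$. Let $g(u,i)$ be the $i$-th of the $r$ bits of $P(u)$, and pad the input of $g$ to $k^2$ bits. Let $G$ be the XOR of $g$ on $k^4$ independent inputs. Then $G$ has $\ell=k^6$ input bits.

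Let $\mathbb K$ be the field of characteristic two with $\ell\le|\mathbb K|<2\ell$, and let $t_1,\ldots,t_\ell$ be its first $\ell$ elements. A word $w$ of the $k$-th stretch is read as

$$w=(\text{padding})\ z\ c_{k-1}\ldots c_1c_0,$$

where $z$ is a table of bits indexed by $\{1,\ldots,\ell\}\times\mathbb K$ and each $c_j$ lies in $\mathbb K$. With $c(t)=\sum_j c_jt^j$, define

$$f(w)=G\big(z(1,c(t_1)),\ldots,z(\ell,c(t_\ell))\big).$$

This function is in PSPACE.

Fix a learner $M$ and a constant $\gamma\ge1$, and put $\varepsilon=k^{-\gamma}$. Suppose that for almost all $k$, the $k$-th stretch contains a length $n$ on which the error frequency of $M$ is at most $1/2-\varepsilon$. It is shown that then $L\in$ NP/poly.

*The test.* A word of length $n$ together with a configuration can be written with $h=\mathrm{poly}(k)$ bits. Choose a constant $a$ so large that $N=|\mathbb K|^a$ satisfies

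$$2^h e^{-\varepsilon^2N/2}\le\varepsilon/2 .$$

A *block* consists of $N$ consecutive words which differ only in $c_{a-1},\ldots,c_0$.

The test $T$ accepts $y\in\{0,1\}^N$ iff there are a block and a configuration such that $M$ makes at most $(1-\varepsilon)N/2$ errors when it is started in this configuration at the beginning of the block and the values on the block are $y$. So $T$ has a nondeterministic circuit of size $\mathrm{poly}(k)$.

For a fixed start and uniformly random $y$, the errors are independent fair coin tosses. By Hoeffding's inequality and a union bound, $T$ accepts a random $y$ with probability at most $\varepsilon/2$.

By averaging, the padding and $c_{k-1},\ldots,c_a$ can be fixed such that the error frequency of $M$ on the remaining blocks, one for each $z$, is at most $1/2-\varepsilon$. Let $y(z)$ list the values of $f$ on the block of $z$. The true configuration at the beginning of this block is one of those which $T$ may guess. So by Markov's inequality, $T$ accepts $y(z)$ for at least a fraction

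$$1-\frac{1-2\varepsilon}{1-\varepsilon}\ge\varepsilon$$

of all $z$.

*Approximating $P$.* The $i$-th bit of $y(z)$ is $G$ applied to the entries of $z$ in a set $S_i$ of $\ell$ positions. Two polynomials $c$ from the same block differ by a nonzero polynomial of degree below $a$. Hence $|S_i\cap S_j|<a$ for $i\ne j$.

Let the $i$-th hybrid consist of the first $i$ bits of $y(z)$, followed by random bits. For some $i$, the test accepts hybrid $i$ with probability at least $\varepsilon/(2N)$ higher than hybrid $i-1$. Apply $T$ to hybrid $i-1$. Output the random bit at position $i$ if $T$ accepts, and its negation otherwise. The output equals the $i$-th bit of $y(z)$ with probability at least $1/2+\varepsilon/(2N)$.

Fix the random bits and the entries of $z$ outside $S_i$ so that this probability does not decrease. Each bit given to $T$ now depends on fewer than $a$ entries and can be read from a table of constant size. This gives a polynomial-size circuit $C$ with one query to $T$ which agrees with $G$ on a fraction at least $1/2+\varepsilon/(2N)$.

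The XOR Lemma applies with $\delta=k^{-3}$, since $(1-\delta)^{k^4}\le e^{-k}$. Evaluating the resulting majority for all $r$ bits gives a polynomial-size circuit $D$ which computes $P$ on all but a fraction $r\delta$ of $\mathbb F^k$. The queries of $D$ to $T$ depend only on its input and not on earlier answers.

*Deciding $L$.* Fix $k+1$ distinct nonzero elements $\lambda\in\mathbb F$. For $x\in\{0,1\}^k$ and a direction $v\in\mathbb F^k$, call the $k+1$ points $x+\lambda v$ a *line*. The values of $P$ on a line determine $L(x)=P(x)$ by interpolation.

For random $v$, each point of the line is uniformly distributed. Therefore $D$ is correct on the whole line with probability at least $1-(k+1)r\delta\ge0.9$. For the same reason, the number of queries on the line which $T$ accepts has an expectation $\mu$ that does not depend on $x$. Here queries are counted with multiplicity, and there are polynomially many of them.

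By Hoeffding's inequality and a union bound over $x$, there are $R=\mathrm{poly}(k)$ directions such that for every $x$:

- $D$ is correct on at least $0.8R$ of the $R$ lines;
- the total number of accepted queries differs from $\mu R$ by at most $0.1R$.

A nondeterministic circuit for $L$ contains these directions and the number $\lceil \mu R-0.1R\rceil$. It guesses and verifies witnesses for at least that many queries and treats all other queries as rejected. It then evaluates $D$, interpolates on every line and accepts iff most lines give $1$.

A valid guess exists. Every valid guess misses at most $0.2R$ accepted queries, so at least $0.6R$ lines give $L(x)$. Thus $L\in$ NP/poly, a contradiction.

So for each $\gamma$ there are infinitely many $k$ such that the error frequency exceeds $1/2-k^{-\gamma}$ on every length of the $k$-th stretch. Let $n$ be the last length of such a stretch. The earlier stretches contain at most a fraction $2^{-k}$ of the words of length up to $n$. Taking $\gamma$ large enough for $p$ completes the proof. ∎

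The class $\{f\}$ is uniformly in PSPACE. Hence neither Theorem 2.1 nor Theorem 3.2 of [16] holds for polynomial time, unless the polynomial hierarchy collapses.

The coding of $L$ into $f$ cannot simply be omitted. The next example uses the idea of working ahead from [16, Theorem 2.3].

**Example 2.2** *The following sets are predictable:*
(a) *some* PSPACE*-complete set;*
(b) *the set of adjacency matrices, written row by row, of directed graphs with a Hamiltonian cycle.*

**Proof** (a): Take a PSPACE-complete set $L$ of nonempty words which is decided in linear space and within $2^{c|x|}$ steps. The set $\{x1^{c|x|}:x\in L\}$ is also complete. In each stage $xv$ with $|v|=c|x|$, the learner performs one step of the computation on $x$. So it knows $L(x)$ when this value is needed.

(b): Consider graphs with $k\ge2$ vertices. Let $V$ be the set of vertices from which a Hamiltonian path leads to vertex $k$. This set does not depend on the last row of the matrix, and a Hamiltonian cycle exists iff the last row contains an edge into $V$. So one set $V$ answers $2^k$ consecutive stages.

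The set $V$ can be computed in time $2^k\,\mathrm{poly}(k)$ and polynomial space [15]. The learner spreads the computation of the next set over these $2^k$ stages. The first set for each $k$ is empty. ∎

By (a), the converse of [16, Theorem 2.2] fails as soon as P $\ne$ PSPACE: some function outside P is then learnable in polynomial time.

## 3 A Speed-Up and Its Limit

This section determines what follows for deterministic computation if time and space have the same learning power. The first step reduces this assumption to single functions.

**Theorem 3.1** *Every uniformly* PSPACE*-computable class of $\{0,1\}$-valued functions is independently learnable in polynomial time iff every set in* PSPACE *is predictable.*

**Proof** ($\Rightarrow$): Consider classes with one member.

($\Leftarrow$): Let $f_0,f_1,\ldots$ be uniformly in PSPACE. Let $B$ contain the words $wi$ with $f_i(w)=1$, where $i$ is written with exactly $\lceil\log(|w|+1)\rceil$ digits. Then $B$ is in PSPACE and has a generator.

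In a stage $w$ of length $n$, the learner advances this generator through the $O(n)$ consecutive words $wi$. It thereby obtains $f_0(w),\ldots,f_n(w)$. During the $2^n$ stages of length $n$, a second copy of the generator starts at the empty word and makes $O(n)$ steps per stage. It reaches the first word needed for length $n+1$ and waits there.

The learner also keeps an index $i$, initially $0$. If $i>n$, it predicts $0$ and keeps $i$. Otherwise it predicts $f_i(w)$ and increases $i$ if this turns out to be wrong. The index never passes a correct one, so the number of errors is finite. ∎

A generator only gives sequential access to its set. But its configurations form a PSPACE function themselves, and so they have a generator too. This second generator can be made to take long strides, and the construction can be repeated.

**Theorem 3.2** *If every set in* PSPACE *is predictable, then every $L\in$* PSPACE
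(a) *has circuits of size $2^{O(n/\log n)}$;*
(b) *is decidable in time $O(2^{\varepsilon n})$ for every $\varepsilon>0$.*

**Proof** A *program of size $s$* is a padded code $e$, of length $s$, for a Turing machine. It is run in space $s$ on inputs $v$ with $|v|\le s$. Its output $e(v)$ is padded or cut to $s$ bits, and is $0^s$ if the run fails.

Let $U$ contain the words $\langle e,i\rangle v$ such that the $i$-th bit of $e(v)$ is $1$. Here $\langle e,i\rangle$ is a prefix code of length $O(s)$. The set $U$ is in PSPACE; fix a generator for it. Let $\Gamma(e,v)$ be the list of its configurations at the $s$ words $\langle e,i\rangle v$. Then:

- From $e$, $v$ and $\Gamma(e,v)$ one computes $e(v)$ in time $\mathrm{poly}(s)$. If $|v^+|=|v|$, one also computes $\Gamma(e,v^+)$ in this time.
- $\Gamma(e,v)$ is computable from $e$ and $v$ in space $\mathrm{poly}(s)$.

By the second property there is a constant $c\ge2$ for which the following holds. From a program $e$ of size $s\ge2$ and a number $b\le s$, one can construct in polynomial time a program $e'$ of size $s^c$ with

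$$e'(v)=\Gamma(e,v0^b)\qquad\text{whenever }|v|+b\le s.$$

Now let $x$ have length $n$, let $1\le d\le n$ and put $b=\lceil n/d\rceil$. Pad $x$ and cut it into pieces $x_1,\ldots,x_d$ of length $b$. Let $e_d$ be a program of size $s=\mathrm{poly}(n)$, with $s\ge bd$, which maps $x_1\ldots x_d$ to $L(x)$. Put $e_{j-1}=e_j'$ for $j=d,\ldots,1$. Then

$$e_{j-1}(x_1\ldots x_{j-1})=\Gamma(e_j,\,x_1\ldots x_{j-1}0^b).$$

From this value, fewer than $2^b$ steps lead to $\Gamma(e_j,x_1\ldots x_j)$, and hence to $e_j(x_1\ldots x_j)$.

Let $\alpha_n$ be the output of $e_0$ on the empty word. It has $s^{c^d}$ bits and does not depend on $x$. Given $\alpha_n$, the value $L(x)$ is computed in time

$$d\cdot2^{\lceil n/d\rceil}\cdot s^{O(c^d)}.$$

(a): Take $d=\lfloor\log n/(2\log c)\rfloor$. Then $c^d\le\sqrt n$, so the last factor is $2^{O(\sqrt n\log n)}$. Convert the computation into a circuit which contains $\alpha_n$.

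(b): Take a constant $d>1/\varepsilon$. Then $\alpha_n$ is computable in space $\mathrm{poly}(n)$. Consider the words of length $\lceil\sqrt n\rceil$ which code, with padding, a pair $(n,i)$ such that the $i$-th bit of $\alpha_n$ is $1$. Taken over all large $n$, they form a set in PSPACE. Its generator, run from the start, delivers $\alpha_n$ in time $2^{O(\sqrt n)}$. ∎

So time is weaker than space also under the hypothesis that some set in linear space needs time $2^{\Omega(n)}$.

The proofs of Theorems 2.1, 3.1 and 3.2 relativize, where oracle queries count towards the space bound. The next theorem shows that the order of the exponent $n/\log n$ cannot be lowered by such proofs.

The same exponent arises, also by iterating a polynomial logarithmically often, in Hirahara's work on average-case complexity [12]. Hirahara and Nanashima [13] gave a relativization barrier for that result. The proof below uses the reconstruction method of Gennaro and Trevisan [9]. The size of an oracle circuit is its number of wires.

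**Theorem 3.3** *There is an oracle $A$ relative to which*
(a) *every uniformly* PSPACE*-computable class of $\{0,1\}$-valued functions is independently learnable in polynomial time;*
(b) *some set in* NP*, and hence in* PSPACE*, has no circuits of size $2^{n/(6\log n)}$.*

**Proof** Let $M_1,M_2,\ldots$ be a list of clocked oracle machines which contains a decision procedure for every set in PSPACE$^A$, for every $A$. Arrange that $M_j$ on input $w$ asks only queries of length at most $(|w|+2)^j$.

A *node* is a pair $\nu=(j,w)$. Its neighbours are $\nu^\pm=(j,w^\pm)$, and it is *initial* if $w\in0^*$. Each node gets an independent, uniformly random key $K_\nu$ of length

$$\lambda(\nu)=(|w|+2)^{2j}.$$

The *content* of $\nu$ consists of the bit $1$, the *answer* $M_j^A(w)$ and the key $K_{\nu^+}$. Put

$$A=\{\langle\nu,K_\nu,i\rangle:\text{the $i$-th bit of the content of $\nu$ is }1\},$$

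where a code $\langle\nu,K,i\rangle$ is longer than $K$. The answer of $\nu$ depends only on strings of length at most $\sqrt{\lambda(\nu)}$. So $A$ is well defined by induction on length.

(a): A learner for $M_j^A$ has the first key built in. In each stage it uses the current key to read the answer and the next key. So every set in PSPACE$^A$ is predictable, and Theorem 3.1 applies.

(b): A query *opens* $\nu$ if it has the form $\langle\nu,K_\nu,i\rangle$. Let $S=2^{\lfloor n/(4\log n)\rfloor}$. Consider oracle circuits $D$ with $n$ inputs which are described by $S$ bits. Such a circuit makes at most $S$ queries, in a fixed order, each of length at most $S$. The main task is to prove the following.

> ($*$) With probability 1, for almost all $n$, no such $D$ opens $(1,w)$ on every input $w\in\{0,1\}^n$.

*Levels and sources.* Put $d=\lceil\log n\rceil$. Divide the nodes with $n^2\le\lambda(\nu)\le S$ into levels $1,\ldots,d$, where level $i$ is given by

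$$S^{2^{-i}}<\lambda(\nu)\le S^{2^{1-i}}.$$

Let $q_i$ be the number of nodes on levels $1,\ldots,i$ which $D$ opens on at least one input, and let $q_0=0$. Call a non-initial node $\nu$ a *source* if on some input $D$ opens $\nu$ without having opened $\nu^-$ before. Let $r_i$ be the number of sources on level $i$.

Follow the predecessors of an opened node within one run. After fewer than $S$ steps one meets a source or an initial node with the same key length. There are at most $S$ initial nodes with $\lambda(\nu)\le S$. Hence

$$q_i\le q_{i-1}+S(r_i+S).\tag{1}$$

It is shown next that with probability 1, for almost all $n$, all $D$ and all $i$,

$$r_i<(4S+1)(q_{i-1}+S).\tag{2}$$

*Reconstructing keys.* Suppose (2) fails, and put $t=q_{i-1}+S$. For each source $\nu$ on level $i$, fix an input witnessing that it is a source. The *partial run* of $\nu$ is the run on this input before the first query which opens $\nu$.

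Draw an arc from $\nu$ to a source $\nu'$ on level $i$ if this partial run opens $\nu'$ or its predecessor. There are no loops, and all out-degrees are at most $2S$. By Turán's theorem there is an independent set of size at least $r_i/(4S+1)$. Choose an independent set $I$ of size $t$. Now form a *record* consisting of:

- the description of $D$;
- for each $\nu\in I$, the node $\nu$, its input and the number of the query which opens it;
- the answers of the nodes on levels $1,\ldots,i-1$ opened in these $t$ partial runs, in order of first use and padded to $q_{i-1}$ bits.

The record and the keys outside $I$ determine the keys in $I$. To see this, simulate the partial runs as follows.

A query about a node in $I$ is answered negatively. This is correct because $I$ is independent. For a query about any other node $\nu'$, its key shows whether it is opened. If so, its successor is not in $I$, so only the answer of $\nu'$ is missing from its content. On levels $1,\ldots,i-1$ this answer is in the record.

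In all other cases $\lambda(\nu')\le S^{2^{1-i}}$, and the answer depends only on strings of length at most $S^{2^{-i}}$. Membership of these strings in $A$ is determined by the keys of length below $S^{2^{-i}}$ and the keys of the successors of their nodes. Such a successor has the same key length as its predecessor or is initial. So none of these keys belongs to a node in $I$, and the answer can be computed.

At the end of the partial run of $\nu$, the next query displays $K_\nu$.

*Counting records.* For a fixed record, the reconstruction uses only keys outside $I$. It is therefore correct with probability at most $\prod_{\nu\in I}2^{-\lambda(\nu)}$. The first and third parts of a record have together $t$ bits. Moreover $\sum_\nu2^{-\lambda(\nu)/2}\le1$. So for fixed $i$ and $t$, the probability that some record is correct is at most

$$2^t\Big(\sum_{\lambda(\nu)\ge n^2}2^n\,S\,2^{-\lambda(\nu)}\Big)^t\le\big(2^{2n+1-n^2/2}\big)^t.$$

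The sum over all $t\ge1$, $i\le d$ and large $n$ converges. The Borel–Cantelli Lemma now gives (2).

For $S\ge5$, inequalities (1) and (2) give $q_i+S\le S^3(q_{i-1}+S)$. Thus $q_d\le S^{3d+1}<2^n$ for large $n$. Each of the $2^n$ nodes $(1,w)$ with $|w|=n$ lies on some level, so ($*$) follows.

*The hard set.* Fix keys for which the conclusion of ($*$) holds. Let $H$ contain the words $wi$ such that the $i$-th bit of $K_{(1,w)}$ is $1$, where $i$ has $\lceil2\log(|w|+2)\rceil$ digits. A guessed key can be verified because every content begins with $1$. So $H\in\mathrm{NP}^A$.

Suppose $H$ had circuits of the size stated in (b). Then $(n+2)^2$ copies of the circuit for length $n+O(\log n)$ would compute $K_{(1,w)}$, and one more query would open $(1,w)$. For large $n$ this circuit can be described by $S$ bits, contradicting ($*$). ∎

In particular, no relativizing proof can replace NP/poly by P/poly in Theorem 2.1.

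## 4 Exact NV-Learning of Pattern Languages

A pattern is a word over the constants $0,1$ and variables. Its language consists of the words obtained by substituting nonempty binary words for the variables [2]. The size $m$ of a pattern is the length of its binary code.

Kaufmann and Stephan observed that their learner identifies the pattern easily and needs its working space only to evaluate it. Evaluation is NP-complete [2], but by Example 2.2 (b) this alone does not exclude fast prediction. The following reduction has the additional property that it lays out a whole truth table on consecutive words, with no idle stages between them.

**Theorem 4.1** *Let $p$ be a polynomial. Suppose that some learner predicts all non-erasing pattern languages over $\{0,1\}$ with time and long term memory $p(m+n)$ and with at most $2^{p(m)}$ errors. Then every set in* NP
(a) *is decidable in time $2^n\,\mathrm{poly}(n)$ and polynomial space with polynomial advice;*
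(b) *has circuits of size $2^{n/2}\,\mathrm{poly}(n)$.*

*In particular, (a) and (b) follow if the pattern languages are exactly learnable in polynomial time.*

**Proof** Let $L\in$ NP and fix $n$. Take a polynomial-size circuit of NAND gates with inputs $x_1,\ldots,x_n$ and further witness inputs. It is chosen such that $v\in L\cap\{0,1\}^n$ iff some witness makes it output $1$ on $v$.

Introduce one variable for each input and each gate. Consider the following equations over nonempty words, where $y$ and $y'$ are new variables in each equation.

- For every input or gate $a$: $\quad y\,a\,a\,y'=000110$.
- For every gate $c$ with inputs $a,b$: $\quad y\,a\,b\,c\,y'=00011010$.
- For the output gate $o$: $\quad o=1$.

The first equation says that $aa$ is a factor of $0011$, that is, $a\in\{0,1\}$. The second then says that $abc$ is a factor of $001101$. These factors are $001$, $011$, $110$ and $101$, which are exactly the rows of the NAND table. So for $|v|=n$, the equations together with $x_1\ldots x_n=v$ are solvable iff $v\in L$.

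Write the listed equations as $\alpha_i=\beta_i$ for $i=1,\ldots,t$. Let $\#$ abbreviate $01^{n+3}0$ and let $z$ be a new variable. Define the pattern

$$\pi=z\,\#\,\alpha_1\#\ldots\#\,\alpha_t\#\,x_1\ldots x_n.$$

Its size $m$ is polynomial in $n$. For $\beta\in\{00,01\}^{p(m)+1}$ put

$$u_\beta=\beta\,\#\,\beta_1\#\ldots\#\,\beta_t\#.$$

Let $|v|=n$. Outside the separators, every run of ones in $u_\beta v$ is shorter than $n+3$. So $\#$ occurs in $u_\beta v$ only at the $t+1$ displayed places. Any substitution must map the $t+1$ separators of $\pi$ onto these, in order. Therefore

$$u_\beta v\text{ is in the language of }\pi\iff v\in L.$$

The sets $u_\beta\{0,1\}^n$ are $2^{p(m)+1}$ disjoint intervals of words of length $\mathrm{poly}(n)$. On one of them the learner makes no error. Inside this interval it can be fed its own predictions. Started in its true configuration at any $u_\beta v$, it prints $L(v),L(v^+),\ldots$ with time $\mathrm{poly}(n)$ per value.

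(a): The advice consists of $u_\beta$ and the configuration at $u_\beta0^n$.

(b): Store checkpoints, as in Hellman's time-memory trade-off [11]. The circuit contains the configurations at all $u_\beta v$ where $v$ ends with $\lfloor n/2\rfloor$ zeros. It selects the last checkpoint not after its input and simulates at most $2^{\lfloor n/2\rfloor}$ stages. Both parts have size $2^{n/2}\,\mathrm{poly}(n)$. ∎

So if either (a) or (b) fails for a single set in NP, working space cannot be replaced by time in [16, Example 3.3], even with exponentially many errors. These hypotheses are stronger than P $\neq$ NP. The speed-up of Theorem 3.2 does not carry over, because the configurations of a generator for an NP set are only known to be computable in polynomial space.

It remains open whether P $\ne$ NP alone excludes an exact polynomial-time learner for the pattern languages. Theorem 4.1 also leaves open the case of independent learners with no bound on their finite number of errors.
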